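# The Oracle Complexity of Smoothed Lagrangian Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations of a log-exponentially smoothed Lagrangian dual are needed to maximize the dual to precision $\epsilon$. Let $d$ be the number of multipliers, $R$ a bound on their node-wise $\ell_1$-norm, and $H$ the logarithm of the number of configurations. We show that the deterministic complexity is, up to logarithmic factors,
$$\min\{\,d,\ (R/\epsilon)^2,\ (RH/\epsilon)^{2/3}\,\}.$$
The bound $R\sqrt H/\epsilon$ of Nesterov's scheme is a weighted geometric mean of the last two terms, so it is optimal only where they meet. Our algorithm attains the last term with gradients at a single smoothing value, and it certifies a duality gap for the LP relaxation of MAP labeling. For binary labelings with black-box subproblems and a finite-precision oracle, we also show that no randomized method improves on the sub-gradient rate by more than logarithmic factors until it has made nearly one call per node.

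## 1. Introduction

**Problem** Let $\mathcal V$ be a set of $n$ nodes with $k$ labels each, let $\mathcal X$ be the set of labelings, and let $\phi(x)\in\{0,1\}^d$, $d=nk$, be the indicator vector of a labeling $x$. If an energy splits as $E^1+E^2$, its minimum is bounded from below by
$$U(\lambda)=\min_{x\in\mathcal X}\big(E^1(x)+\langle\lambda,\phi(x)\rangle\big)+\min_{x\in\mathcal X}\big(E^2(x)-\langle\lambda,\phi(x)\rangle\big).\tag{1}$$
We treat general Lagrangian duals over a finite set $\mathcal Y$ of configurations, together with their smoothed versions:
$$U(\lambda)=\min_{y\in\mathcal Y}\big(\theta(y)+\langle a(y),\lambda\rangle\big),\qquad \hat U_\rho(\lambda)=-\rho\log\sum_{y\in\mathcal Y}e^{-(\theta(y)+\langle a(y),\lambda\rangle)/\rho}.\tag{2}$$

A vector $\lambda\in\mathbb R^d$ consists of blocks $\lambda_v\in\mathbb R^k$. We write $|\cdot|$ for the Euclidean norm and put
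$$\|\lambda\|=\sum_{v}|\lambda_v|,\qquad \|a\|_*=\max_v|a_v|.$$
For $k=1$, $\|\cdot\|$ is the $\ell_1$-norm, and for $n=1$ it is the $\ell_2$-norm. We assume $\|a(y)\|_*\le2$ and $\log|\mathcal Y|\le H$, with $H\ge1$. The dual (1) is the case $\mathcal Y=\mathcal X\times\mathcal X$, $a=\phi(x^1)-\phi(x^2)$, $H=2n\log k$.

An *oracle call* takes any $\lambda$ and any $\rho>0$ and returns $\hat U_\rho(\lambda)$ and $\nabla\hat U_\rho(\lambda)$. Let $\mathcal T$ be the least number of calls with which a deterministic algorithm can find, on every such instance, a point $\lambda$ with
$$U(\lambda)\ge\max_{\|u\|\le R}U(u)-\epsilon.\tag{3}$$

**Background and Motivation** Sub-gradient methods for (1) converge at the rate $1/\epsilon^2$ [9]. Jojic et al. [6] and Savchynskyy et al. [14] obtained $1/\epsilon$ from Nesterov's smoothing scheme [13]. The latter work showed that the Euclidean Lipschitz constant of $\nabla\hat U_\rho$ is at most $2n/\rho$. This gives $O(\sqrt{nH}\,|\lambda^*|/\epsilon)$ calls, where $\lambda^*$ maximizes $U$. Its authors found this bound very loose and gained much by estimating the constant adaptively. They also noted that the size-independent $\ell_1$-constant computed in [6] had been given no algorithmic role there.

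An entropic prox-function replaces $\sqrt n\,|\lambda^*|$ by the smaller quantity $\|\lambda^*\|$ and gives $R\sqrt H/\epsilon$ calls, up to logarithms. This leaves open whether the rate $1/\epsilon$, or the polynomial dependence on the model size $H$, is necessary. Minimization and smoothed oracles have been compared up to polynomial factors [1], which does not decide these questions.

The exponent $2/3$ is known for stronger oracles. Carmon et al. [3] obtain it in the Euclidean norm by solving linear systems in the Hessian. Karmarkar, O'Carroll and Sidford [7, 8] obtain it for $\ell_2$-$\ell_1$ and $\ell_1$-$\ell_1$ matrix games, matching lower bounds of Kornowski and Shamir [10]. Their algorithms multiply the matrix $(a(y))_y$ by arbitrary vectors from both sides, and their bounds hide powers of $H$. In a decomposition this matrix has exponentially many rows, such products are unavailable, and $H$ is proportional to the number of nodes. Multipliers bounded in the maximum norm lead to a different problem [15], which we do not treat.

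**Contribution** Our main result determines $\mathcal T$.

**Theorem 1** *Let $d\ge2$, $H\ge4\log d$, $0<\epsilon\le R$, and $T^*=\min\{d,(R/\epsilon)^2,(RH/\epsilon)^{2/3}\}$. Then*
$$T^*/9-1\ \le\ \mathcal T\ \le\ T^*\log^{O(1)}(dHR/\epsilon).$$

Throughout, $\tilde O$ hides powers of $\log(dHR/\epsilon)$, but never powers of $H$. The first two upper bounds in $T^*$ are classical. We add the following.

(i) An algorithm with $\tilde O((RH/\epsilon)^{2/3})$ gradient evaluations (Section 2). For explicit matrices it recovers both upper bounds of [8].

(ii) A stopping criterion for MAP labeling that is met within the same bound, with an explicit $R$ (Section 3).

(iii) The matching lower bound, valid for every schedule of smoothing values, and a lower bound against randomized algorithms on duals of the special form (1) (Section 4).

Two ideas in (i) are borrowed. Regularizing towards past iterates at all dyadic scales, in order to amortize the learning of a matrix, comes from [8]. The determinant potential used to learn a preconditioner is due to Dunagan and Harvey [5] and was adapted to gradient oracles by Vladu [16]. Our task is to carry out the amortization without access to $\mathcal Y$, while the metric of the $\ell_1$ prox-function also changes.

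We count oracle calls only. The algorithm uses exact arithmetic and solves explicit convex programs in $\mathbb R^d$ between calls. The lower bounds concern black-box subproblems and do not restrict methods that read the potentials of a tree directly.

## 2. Description of the Algorithm

**Problem Smoothing** Fix $\rho=\epsilon/(2H)$ and $G=2R/\rho\ge4$. We minimize
$$f(\lambda)=-\hat U_\rho(R\lambda)/\rho\quad\text{over }\|\lambda\|\le1,$$
and denote the minimum by $f^*$. This is a log-partition function whose features $\tilde a(y)=-Ra(y)/\rho$ satisfy $\|\tilde a(y)\|_*\le G$. Let $p$ be its Gibbs distribution at $\lambda$ and let $g=\nabla f(\lambda)$. Then $\nabla^2f(\lambda)=B(\lambda)^\top B(\lambda)$, where $B(\lambda)$ has rows $\sqrt{p(y)}\,(\tilde a(y)-g)$. The algorithm never sees $p$ or $B$.

**Prox-Function** For $s\in\mathbb R^d$ let
$$h(s)=\log\sum_v\exp\sqrt{1+|s_v|^2},\qquad q_v(s)=e^{\sqrt{1+|s_v|^2}-h(s)},\qquad z=\nabla h(s).$$
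Then $h(s)\ge\|s\|_*$, $\|z\|<1$, and $h(0)=\ell:=1+\log n$. The conjugate $h^*$ is our prox-function. Iterates are pairs $\zeta=(\lambda,s)$, and the quantities $p,g,q,z$ carry the same primes and superscripts as their pair.

**Parameters** The method runs in epochs. An epoch receives $\Delta\in[1,G]$ and a point $\lambda^0$ of the unit ball with $f(\lambda^0)-f^*\le\Delta$. Let $K=2^J$ be the least power of two with $K\ge G^{2/3}$, and put
$$w_j=\frac{2^{-j}K}{16(J+1)}\ \ (0\le j\le J),\qquad \gamma=\frac1{1+\sum_jw_j},\qquad \eta=\frac{8\ell}\Delta,$$
$$\Gamma=\gamma^2G^2\ell\eta,\qquad \Lambda=(2+4\sqrt\Gamma)^2,\qquad r=10^{-4},\qquad \delta=\frac{\gamma r^2}{256G^2\ell}.$$

**Local Curvature** For $q\in\mathbb R^{\mathcal V}_+$ put $c_v(q)=\sqrt{8(q_v+1/n)}$, and let $C(q)$ be the diagonal matrix that multiplies block $v$ by $c_v(q)$. The role of the Lipschitz constant is played by
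$$M(\zeta)=I+Z(\zeta)^\top Z(\zeta),\qquad Z(\zeta)=\gamma\sqrt\eta\,B(\lambda)\,C(q(s)).$$
Write $D_f(\lambda,\lambda')=f(\lambda)-f(\lambda')-\langle g',\lambda-\lambda'\rangle$, define $D_h$ likewise, and let $D(\zeta,\zeta')=D_f(\lambda,\lambda')+D_h(s,s')/\eta$. The analysis uses the pseudometric
$$\operatorname{dist}(\zeta,\zeta')=\max\big\{6\sqrt\Gamma\,|\sqrt p-\sqrt{p'}|,\ \ \gamma G\|z-z'\|,\ \ \gamma G\sqrt\eta\,|c(q)-c(q')|\big\}.$$
We write $A\approx_\alpha A'$ if $e^{-\alpha}A\preceq A'\preceq e^\alpha A$.

**Lemma 1**

*(a) $|z_v|\le q_v\le2|z_v|+2/n$ and $0\prec\nabla^2h(s)\preceq\operatorname{diag}(q_vI)$.*

*(b) $\nabla^2f(\lambda+u)\approx_{2G\|u\|}\nabla^2f(\lambda)$.*

*(c) $\|Z(\zeta)\|_F^2\le16\Gamma$. Moreover, with $\operatorname{dist}=\operatorname{dist}(\zeta,\zeta')$,*
$$\|Z(\zeta)-Z(\zeta')\|_F\le4\operatorname{dist},\qquad\gamma\eta\|g-g'\|_*\le\operatorname{dist},\qquad\operatorname{dist}^2\le64\,\Gamma D(\zeta,\zeta').$$

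Part (b) is the standard stability property of such functions [2, 3]. Part (c) says that every change of curvature must be paid for in divergence.

**Iteration with Delayed Momentum** Let $\mathcal J(\zeta)=(z,-\eta g)$. In step $t$ we form $\xi^t=\gamma\sum_jw_j\zeta^{t-2^j}$ and consider, for $\sigma\in[0,1]$, the equation
$$\zeta=(1-\sigma)\zeta^{t-1}+\sigma\big(\xi^t+\gamma\mathcal J(\zeta)\big).\tag{4}$$
A pair is *$\sigma$-admissible* if it satisfies the $\lambda$-part of (4) exactly and the $s$-part with a residual $e$, $\|e\|_*\le\delta$. The $\lambda$-part is a convex combination, so admissible pairs have $\|\lambda\|\le1$.

**Algorithm 1** *(One epoch)*

1. Set $\zeta^t=(\lambda^0,0)$ for $t\le0$, and $\Omega=I$.
2. For $t=1,\dots,K$:
   - (a) Make $\zeta^{t-1}$ the current pair and process the interval $[0,1]$.
   - (b) To process $[\sigma,\sigma']$, call Algorithm 2. If it succeeds, its result becomes the current pair. If it fails, process the left half and then the right half.
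   - (c) Let $\zeta^t$ be the final current pair, which is $1$-admissible.

The delays make the iterates move little on every time scale.

**Lemma 2** *If $\zeta^1,\dots,\zeta^K$ are $1$-admissible, then for all $\|u\|\le1$*
$$\frac1K\sum_{t=1}^K\langle g^t,\lambda^t-u\rangle\le\frac\Delta2,\qquad\text{and}\qquad S:=\sum_{j=0}^J2^{-j}\sum_{t=1}^KD(\zeta^{t-2^j},\zeta^t)\le8(J+1)\Delta.$$

The next lemma extends this control to fractions of a step.

**Lemma 3**

*(a) For any value of $\xi^t$, equation (4) has a unique solution $\zeta_\sigma$. Any two $\sigma$-admissible pairs are at distance at most $r$.*

*(b) If $\sigma<\sigma'$, then $D(\zeta_\sigma,\zeta_{\sigma'})\le D(\zeta_0,\zeta_{\sigma'})-D(\zeta_0,\zeta_\sigma)$.*

**Estimating the Curvature** The matrix $\Omega$ is an estimate of $M(\zeta)$ and is kept throughout the epoch. For $0<\kappa<1$ define
$$\operatorname{shrink}_\kappa(\Omega,b)=\Omega-(1-\kappa)\frac{\Omega bb^\top\Omega}{\langle b,\Omega b\rangle}.$$
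To *probe* a vector $b\ne0$ at the current pair, let $C=C(q)$ and $\alpha=r/(G\|Cb\|)$, and compute
$$b'=b+\gamma^2\eta\,C\,\frac{\nabla f(\lambda+\alpha Cb)-\nabla f(\lambda)}\alpha.$$
By Lemma 1(b),
$$b'=\bar Mb\quad\text{for a symmetric matrix }\bar M\approx_{2r}M(\zeta).\tag{5}$$
The probe *passes* if $\langle b,b'\rangle/\langle b,\Omega b\rangle\in[e^{-0.04},e^{0.04}]$. Otherwise it defines an *update* with $\kappa=e^{-0.03}$:

- If the ratio is too small, replace $\Omega$ by $\operatorname{shrink}_\kappa(\Omega,b)$.
- If it is too large, replace $\Omega^{-1}$ by $\operatorname{shrink}_\kappa(\Omega^{-1},b')$.

In both cases the eigenvalues of $\Omega$ are then clipped to $[1,\Lambda]$.

**Algorithm 2** *(Trial step from the current $\sigma$-admissible pair $\zeta$ to $\sigma'$)* Let $L$ be a sufficiently large multiple of $\lceil\log(Gn)\rceil$.

1. Put $(\lambda^\circ,s^\circ)=(1-\sigma')\zeta^{t-1}+\sigma'\xi^t$ and $\beta=\sigma'\gamma$. Let $\tilde q=\max\{q,\ \tfrac12q(s^\circ-\beta\eta g)\}$, taken coordinate-wise, and $\tilde C=C(\tilde q)$. Define
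$$\mathcal C=\{u:\ \|\tilde Cu\|\le1,\ \ |(\tilde Cu)_v|\le4\tilde q_v\ \forall v,\ \ \gamma G\|\tilde Cu-z\|\le3r\},$$
$$\psi(u)=h^*(\tilde Cu)-\tfrac12|u|^2,\qquad F(u)=\eta f(\lambda^\circ+\beta\tilde Cu)-\langle s^\circ,\tilde Cu\rangle+\tfrac12|u|^2.$$
2. Let $P=(1-\sigma'^2)I+\sigma'^2\Omega$ and $u^0=\tilde C^{-1}z$. For $0\le i<L$ compute
$$u^{i+1}=\arg\min_{u\in\mathcal C}\ \psi(u)+\langle\nabla F(u^i),u\rangle+\tfrac12\langle u-u^i,P(u-u^i)\rangle.$$
3. Put $s'=s^\circ-\beta\eta\nabla f(\lambda^\circ+\beta\tilde Cu^L)$ and $\lambda'=\lambda^\circ+\beta\nabla h(s')$. If $(\lambda',s')$ is $\sigma'$-admissible, return it.
4. Otherwise probe, at $\zeta$, all nonzero vectors among $b^i=u^{i+1}-u^i$ and $P^{-1}(\nabla F(u^{i+1})-\nabla F(u^i))$, $0\le i<L$. If some probe does not pass, make its update and return to step 2. If all pass, report failure.

Each pass through steps 2–4 costs $O(L)$ oracle calls. We measure the effect of an update by the potential of [5],
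$$\Phi(\Omega,M)=\log\det\tfrac{\Omega+M}2-\tfrac12\log\det\Omega-\tfrac12\log\det M\ \ge0.$$

**Lemma 4**

*(a) If $I\preceq M\preceq\Lambda I$ and $M\approx_{10r}M(\zeta)$, every update at $\zeta$ lowers $\Phi(\Omega,M)$ by at least $10^{-4}$.*

*(b) The map $Z\mapsto\Phi(\Omega,I+Z^\top Z)$ is $1$-Lipschitz in the nuclear norm, and $\Phi(I,I+Z^\top Z)\le\frac12\|Z\|_F^2$.*

**Lemma 5** *Algorithm 2 terminates. It succeeds whenever some $\sigma$-admissible pair and some $\sigma'$-admissible pair are at distance at most $r$. This holds if $\sigma'-\sigma\le2^{-J'}$, for an integer $J'=O(\log(Gn))$.*

**The Complete Method** Start from $\lambda^0=0$ and $\Delta=G$. By Lemma 2 and convexity, the average of an epoch's iterates is a valid starting point for $\Delta/2$. Stop after the first epoch with $\Delta\le2$. For this epoch let $\bar\lambda=\frac RK\sum_t\lambda^t$ and $\bar p=\frac1K\sum_tp^t$.

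**Theorem 2** *For $0<\epsilon\le R$, the method makes $\tilde O((RH/\epsilon)^{2/3})$ oracle calls, and*
$$\mathbb E_{\bar p}\,\theta+R\,\|\mathbb E_{\bar p}\,a\|_*\le U(\bar\lambda)+\epsilon.\tag{6}$$
*In particular, $\bar\lambda$ satisfies (3).*

## 3. Stopping Criterion

Consider a pairwise energy with potentials $\theta_v,\theta_{uv}$ whose edges are split into two forests. Each of $E^1,E^2$ receives one forest and half of every unary potential. Sum-product computes the gradient as the difference of the node marginals of the two forests. Let $\mu^1,\mu^2$ be these marginals, averaged over the iterates of the last epoch.

We use the primal construction of [14]. Put $\mu_v=(\mu_v^1+\mu_v^2)/2$, and let $\mu_{uv}$ be a cheapest coupling of $\mu_u$ and $\mu_v$ for the cost $\theta_{uv}$. Then $\mu$ lies in the local polytope, so its cost $\langle\theta,\mu\rangle$ is an upper bound on the LP optimum.

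**Theorem 3** *If $R\ge\frac{\sqrt k}2\sum_{uv}(\max\theta_{uv}-\min\theta_{uv})$, then the output of Theorem 2 satisfies $\langle\theta,\mu\rangle-U(\bar\lambda)\le\epsilon$.*

For example, take a grid with $k=n$, potentials in $[0,1]$ and $\epsilon=1$. The sub-gradient bound is $\tilde O(n^3)$ calls. Nesterov's scheme and cutting planes both give $\tilde O(n^2)$. Theorem 3 gives $\tilde O(n^{5/3})$.

## 4. Lower Bounds

**General Duals** Information hidden by differences in energy can be exposed by raising $\rho$. We therefore hide it with multiplicities, which act identically at all smoothing values.

**Theorem 4** *Let $T\ge0$, $N=T+1\le d/4$ and $H\ge4\log d$. For every deterministic algorithm making $T$ calls there is an instance of (2), with a global maximizer $\|\lambda^*\|\le R$, on which the output $\lambda$ satisfies*
$$U(\lambda^*)-U(\lambda)\ge\frac R{2\sqrt{2N}}\min\Big\{1,\frac H{2N}\Big\}.$$

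The proof uses a resisting oracle, as in [10, 12]. It chooses directions in a section of a cube, as in [4]. Together with Theorem 2, it shows that smoothing improves the sub-gradient error $R/\sqrt T$ by the factor $\min\{1,H/T\}$, up to logarithms.

**Labeling Problems** The features in Theorem 4 are not indicator vectors. The next result concerns (1) itself and allows randomization. An oracle is *$b$-accurate* if it returns the log-partition function and the node marginals of each subproblem with additive error at most $e^{-b}$.

**Theorem 5** *There is an absolute constant $c_0>0$ with the following property. Let $k=2$, let $n$ be even, $b\ge0$, and $1\le T\le c_0n/(b+\log^2n)$. For every randomized algorithm making $T$ calls there are energies $E^1,E^2:\mathcal X\to[0,n]$ and a $b$-accurate oracle such that (1) has a maximizer with $\|\lambda^*\|\le n$ and, with probability at least $2/3$,*
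$$U(\lambda^*)-U(\lambda)\ge c_0\,n/\sqrt{T\log n}.$$

Mirror descent attains the error $O(n\sqrt{\log n/T})$ without any smoothing. Thus a $1/\epsilon$ guarantee for black-box decomposition must carry a polynomial factor in the number of nodes, even when $\epsilon$ is measured per node. The use of random sign vectors in the proof follows [11].

## 5. Conclusion

We determined the deterministic oracle complexity of smoothed Lagrangian duals in all parameters, up to logarithms. Smoothing brings no worst-case gain during the first $H$ calls. After that, the error falls like $T^{-3/2}$, faster than in Nesterov's scheme, until cutting planes take over. Our method reaches this rate by replacing the adaptive scalar Lipschitz estimate of [14] with a matrix.

For bounded label sets the intermediate range disappears, and Theorem 5 settles the complexity on actual labeling problems. For large label sets, we do not know whether randomization or the indicator form of the features helps in the range $H<T<d$. We have also not tried to reduce the arithmetic between calls.

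## 6. Proofs

### 6.1. Proof of Lemma 1

(a) Let $\chi(s_v)=\sqrt{1+|s_v|^2}$, so that $z_v=q_vs_v/\chi(s_v)$ and $|z_v|\le q_v$. If $|s_v|\ge1$, then $q_v\le\sqrt2|z_v|$. Otherwise $q_v\le e^{\sqrt2}/(en)\le2/n$. Next,
$$\langle u,\nabla^2h\,u\rangle=\sum_vq_v\langle u_v,\nabla^2\chi(s_v)u_v\rangle+\operatorname{Var}_{v\sim q}\langle\nabla\chi(s_v),u_v\rangle.$$
The Hessian bounds follow from $0\prec\nabla^2\chi=(I-\nabla\chi\nabla\chi^\top)/\chi\preceq I-\nabla\chi\nabla\chi^\top$.

(b) Replacing $\lambda$ by $\lambda+u$ changes each probability by a factor between $e^{-2G\|u\|}$ and $e^{2G\|u\|}$. The same holds for every variance, because $\operatorname{Var}X=\min_m\mathbb E(X-m)^2$.

(c) Put $\mathsf h=|\sqrt p-\sqrt{p'}|$. Then $\|g-g'\|_*\le G\|p-p'\|_1\le2G\mathsf h$. A block scaling $C$ with coefficient vector $c$ satisfies $|Ca|\le|c|\,\|a\|_*$. Hence $\|B(\lambda)C\|_F\le G|c|$.

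The rows of $B(\lambda)-B(\lambda')$ are $(\sqrt p-\sqrt{p'})(\tilde a-g)+\sqrt{p'}(g'-g)$, so $\|(B(\lambda)-B(\lambda'))C\|_F\le4G|c|\mathsf h$. A probability vector $q$ has $|c(q)|=4$. Therefore, for every $\tilde q\ge0$,
$$\|B(\lambda)C(q)-B(\lambda')C(\tilde q)\|_F\le16G\mathsf h+G|c(q)-c(\tilde q)|.\tag{7}$$
Since $\ell\ge1$ and $\eta\le8\ell$, the first three claims follow.

For the last claim, $D_f(\lambda,\lambda')=\mathrm{KL}(p'\|p)\ge\mathsf h^2$. Also
$$D_h(s,s')=\mathrm{KL}(q'\|q)+\sum_vq'_vD_\chi(s_v,s_v')\ge|\sqrt q-\sqrt{q'}|^2\ge\tfrac18|c(q)-c(q')|^2.$$
By (a), $h$ is $1$-smooth with respect to $\|\cdot\|_*$, so $\|z-z'\|^2\le2D_h$. The squares of the three terms of $\operatorname{dist}$ are thus at most $36\Gamma D$, $2\Gamma D$ and $64\Gamma D$. ∎

### 6.2. Proof of Lemma 2

Admissibility means that, with $\|e^t\|_*\le\delta$,
$$\lambda^t-z^t+\sum_jw_j(\lambda^t-\lambda^{t-2^j})=0,\qquad s^t+\eta g^t+\sum_jw_j(s^t-s^{t-2^j})=e^t/\gamma.$$
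Pairing the first equation with $g^t$ gives
$$\langle g^t,\lambda^t-z^t\rangle+\sum_jw_j\big[f(\lambda^t)-f(\lambda^{t-2^j})+D_f(\lambda^{t-2^j},\lambda^t)\big]=0.$$
The function $h_u=h-\langle u,\cdot\rangle$ is nonnegative and $h_u(0)=\ell$. By convexity, $\langle z^t-u,s^t\rangle\ge-\ell$. Pairing the second equation with $z^t-u$ therefore gives
$$\eta\langle g^t,z^t-u\rangle+\sum_jw_j\big[h_u(s^t)-h_u(s^{t-2^j})+D_h(s^{t-2^j},s^t)\big]\le\ell+2\delta/\gamma.$$
Divide by $\eta$, add the two relations and sum over $t$. At delay $2^j$, the differences of $f$ telescope to at least $-2^j\Delta$, and those of $h_u$ to at least $-2^j\ell$. Since $\sum_j2^jw_j=K/16$, $\ell/\eta=\Delta/8$ and $\delta\le\gamma$,
$$\sum_t\langle g^t,\lambda^t-u\rangle+\frac{KS}{16(J+1)}\le K\Delta\Big(\frac1{16}+\frac1{128}+\frac18+\frac14\Big)\le\frac{K\Delta}2.$$
Dropping $S\ge0$ gives the first claim. If $u$ minimizes $f$ over the ball, the first sum is nonnegative, which gives the second. ∎

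### 6.3. Proof of Lemma 3

The divergence $D$ belongs to $\Psi(\zeta)=f(\lambda)+h(s)/\eta$, and direct substitution shows
$$\langle\nabla\Psi(\zeta)-\nabla\Psi(\zeta'),\ \mathcal J(\zeta)-\mathcal J(\zeta')\rangle=0.\tag{8}$$

(a) Since $\mathcal J$ is continuous and bounded, Brouwer's theorem gives a solution. For two pairs with residuals $e,e'$, (8) gives
$$D(\zeta,\zeta')+D(\zeta',\zeta)=\langle z-z',e-e'\rangle/\eta\le4\delta/\eta.$$
By Lemma 1(c), $\operatorname{dist}^2\le256\Gamma\delta/\eta\le r^2$. For exact solutions the distance is zero. Then $\mathcal J(\zeta)=\mathcal J(\zeta')$, and hence $\zeta=\zeta'$.

(b) The case $\sigma=0$ is trivial. Otherwise let $\pi=\nabla\Psi(\zeta_{\sigma'})-\nabla\Psi(\zeta_\sigma)$. By (4) and (8),
$$\langle\pi,\zeta_\sigma-\zeta_0\rangle/\sigma=\langle\pi,\zeta_{\sigma'}-\zeta_0\rangle/\sigma'.$$
Hence $(\sigma'/\sigma-1)\langle\pi,\zeta_\sigma-\zeta_0\rangle=\langle\pi,\zeta_{\sigma'}-\zeta_\sigma\rangle\ge0$. The claim now follows from the three-point identity
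$$D(\zeta_0,\zeta_{\sigma'})=D(\zeta_0,\zeta_\sigma)+D(\zeta_\sigma,\zeta_{\sigma'})+\langle\pi,\zeta_\sigma-\zeta_0\rangle.\qquad∎$$

### 6.4. Proof of Lemma 4

(a) The potential is invariant under a simultaneous congruence of its arguments and under their simultaneous inversion. We first show:
$$\text{if }\langle b,Mb\rangle\le\kappa\langle b,\Omega b\rangle,\text{ then }\operatorname{shrink}_\kappa(\Omega,b)\text{ lowers }\Phi\text{ by at least }\log\tfrac{1+\kappa}{2\sqrt\kappa}.\tag{9}$$
We may assume $\Omega=I$ and $|b|=1$. Then $\langle b,(I+M)^{-1}b\rangle\ge1/(1+\kappa)$. By the matrix determinant lemma, $\Phi$ changes by at most $\log(1-\frac{1-\kappa}{1+\kappa})-\frac12\log\kappa$, which proves (9).

By (5), $\bar M\approx_{0.01}M$. If the probed ratio is too small, (9) applies with $\kappa=e^{-0.03}$. If it is too large, the Cauchy–Schwarz inequality gives
$$\langle b',\bar M^{-1}b'\rangle=\langle b,b'\rangle\le e^{-0.04}\frac{\langle b,b'\rangle^2}{\langle b,\Omega b\rangle}\le e^{-0.04}\langle b',\Omega^{-1}b'\rangle,$$
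so (9) applies to $\Omega^{-1}$, $M^{-1}$ and $b'$. In both cases the decrease is at least $\log\cosh0.015>10^{-4}$.

Clipping an eigenvalue $\omega>\Lambda$ is a shrink along its eigenvector with $\kappa=\Lambda/\omega$. As $M\preceq\Lambda I$, it does not increase $\Phi$, by (9). Eigenvalues below $1$ are handled by inversion.

(b) Let $M=I+Z^\top Z$. The gradient with respect to $Z$ is $2ZA$, where $A=(\Omega+M)^{-1}-\frac12M^{-1}$. Write
$$2ZA=(ZM^{-1/2})\,(2M^{1/2}AM^{1/2})\,M^{-1/2}.$$
Each factor has operator norm at most $1$, which proves the Lipschitz bound. Finally, $(I+M)/2\preceq M$ gives $\Phi(I,M)\le\frac12\log\det M\le\frac12\|Z\|_F^2$. ∎

### 6.5. Proof of Lemma 5

Termination follows from Lemma 4(a) with $M=M(\zeta)$. Now assume the distance hypothesis, and let $\zeta^*$ solve (4) exactly for $\sigma'$. By Lemma 3(a), $\operatorname{dist}(\zeta,\zeta^*)\le3r$. We show that if all probes of a pass would pass, then step 3 succeeds. Below, poly denotes a bound $(Gn)^{O(1)}$.

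**The region contains the solution** By Lemma 1(c), $\|s^\circ-\beta\eta g-s^*\|_*\le3r$. So the coordinates of $q(s^\circ-\beta\eta g)$ and $q^*$ agree within a factor $e^{6r}<2$. It follows that
$$q\le\tilde q\le\max\{q,q^*\},\qquad q^*\le4\tilde q.\tag{10}$$
Hence $\mathcal C$ contains both $u^0$ and $u^*=\tilde C^{-1}z^*$.

Every $z'$ with $\|z'\|<1$ is a gradient of $h$, since $h-\langle z',\cdot\rangle$ is coercive. If also $|z'_v|\le4\tilde q_v$ for all $v$, Lemma 1(a) gives $\nabla^2h^*(z')\succeq\tilde C^{-2}$. By continuity, $\psi$ is convex on $\mathcal C$. Thus $\psi+F$ is $1$-strongly convex there. Its minimizer is $u^*$, because $\nabla h^*(z^*)=s^*=s^\circ-\beta\eta g^*$.

**The curvature is nearly constant** We have $\nabla^2F(u)=(1-\sigma'^2)I+\sigma'^2M_u$, where
$$M_u=I+\gamma^2\eta\,\tilde C\,\nabla^2f(\lambda^\circ+\beta\tilde Cu)\,\tilde C.$$
On $\mathcal C$ we have $\gamma G\|\tilde Cu-z^*\|\le6r$, so $M_u\approx_{12r}M_{u^*}$ by Lemma 1(b). By (10), $|c(q)-c(\tilde q)|\le|c(q)-c(q^*)|$. Then (7) shows that $\gamma\sqrt\eta B(\lambda^*)\tilde C$ is within $12r$ of $Z(\zeta)$. The triangle inequality for the vectors $(b,Zb)$ gives, in general,
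$$\|Z-Z'\|_{\rm op}\le\alpha\ \Longrightarrow\ I+Z^\top Z\approx_{2\alpha}I+Z'^\top Z'.\tag{11}$$
Therefore $M_u\approx_{36r}M(\zeta)$ on $\mathcal C$. By (5), every vector $b$ whose probe passes satisfies
$$e^{-0.05}\le\frac{\langle b,\nabla^2F(u)b\rangle}{\langle b,Pb\rangle}\le e^{0.05}\qquad\text{for all }u\in\mathcal C.\tag{12}$$

**Contraction** Suppose $b^i\ne0$. Let $\bar P$ be the average of $\nabla^2F$ over $[u^i,u^{i+1}]$, let $A=P^{-1/2}\bar PP^{-1/2}$, and let $x$ be the unit vector along $P^{1/2}b^i$. The two probes for index $i$ show, by (12), that the Rayleigh quotients of $A$ at $x$ and at $Ax$ lie in $[e^{-0.05},e^{0.05}]$. Thus
$$|Ax|^4\le\langle x,Ax\rangle\langle x,A^3x\rangle\le e^{0.1}|Ax|^2,\qquad |x-Ax|^2\le1-2e^{-0.05}+e^{0.1}<\tfrac14.$$
The proximal map of $\psi$ on $\mathcal C$ is nonexpansive in the norm $|b|_P=\langle b,Pb\rangle^{1/2}$. Consequently
$$|b^{i+1}|_P\le|b^i-P^{-1}\bar Pb^i|_P\le\tfrac12|b^i|_P.$$
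If $b^i=0$, all later steps vanish. In either case $|b^{L-1}|\le2^{-L}\,\mathrm{poly}$.

The vector $\nabla F(u^L)-\nabla F(u^{L-1})-Pb^{L-1}$ is a sub-gradient at $u^L$ of $\psi+F$ restricted to $\mathcal C$. Strong convexity gives $|u^L-u^*|\le2^{-L}\,\mathrm{poly}$. The residual tested in step 3 is a poly-Lipschitz function of $u^L$ that vanishes at $u^*$. It is therefore at most $\delta$ for our choice of $L$.

**Short intervals** By induction on $t$, $\|s^t\|_*\le\eta G+1$. Take the exact solution for $\sigma$, keep its $s$, and recompute $\lambda$ from (4) with $\sigma'$. This moves $\lambda$ by at most $2(\sigma'-\sigma)$ and creates a residual of at most $(\sigma'-\sigma)\,\mathrm{poly}$. For $\sigma'-\sigma\le1/\mathrm{poly}$, the new pair is $\sigma'$-admissible and lies within distance $r$ of the old one. ∎

### 6.6. Proof of Theorem 2

We first count the calls in one epoch. By Lemma 5, the epoch terminates and never processes an interval shorter than $2^{-J'}$.

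**A path through the iterates** For the analysis, replace $\xi^t$ in (4) by $\zeta^t-\gamma\mathcal J(\zeta^t)$, and call the solution $\zeta(t-1+\sigma)$. This pair is $\sigma$-admissible for the original equation, and $\zeta(t)=\zeta^t$ at integers. Put $\zeta(\tau)=\zeta^0$ for $\tau\le0$. The algorithm visits positions $\tau=t-1+\sigma$ in increasing order. By Lemma 3(a), its current pair is always within distance $r$ of $\zeta(\tau)$.

For a shift $\tau_0\in\{0,\dots,K-1\}$, let $\mathcal Q$ consist of the intervals
$$[i2^j-\tau_0,\ (i+1)2^j-\tau_0]\subset[-\tau_0,K],\qquad i\in\mathbb Z,\quad -J'\le j\le J.$$
For $Q=[\tau,\tau']$, write $D_Q=D(\zeta(\tau),\zeta(\tau'))$, and define $\operatorname{dist}_Q$ likewise.

The sum of $D_Q$ over the levels $j\ge0$ has mean $S$ over the shifts. Fix a shift for which it is at most $S$. By Lemma 3(b), each level $j<0$ contributes at most $\sum_tD(\zeta^{t-1},\zeta^t)\le S$. By Lemmas 1 and 2,
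$$V:=\sum_{Q\in\mathcal Q}\operatorname{dist}_Q^2\le64\Gamma(J'+1)S=\tilde O(\Gamma\Delta).$$
Moreover $\Gamma\le\Gamma\Delta=8\ell^2\gamma^2G^2=\tilde O(G^2/K^2)=\tilde O(K)$.

**Failures** By Lemma 5, a trial fails only on an interval $Q\in\mathcal Q$ with $\operatorname{dist}_Q>r$. There are at most $V/r^2$ failures, and hence at most $K+2V/r^2$ trials.

**Updates** Let $Z_Q$ be the increment of $Z(\zeta(\cdot))$ over $Q$. Obtain $Z_Q'$ from it by deleting all singular values below $\alpha=r/(J+J'+1)$. Then
$$\|Z_Q-Z_Q'\|_{\rm op}\le\alpha,\qquad\|Z_Q'\|_{\rm nuc}\le\|Z_Q\|_F^2/\alpha\le16\operatorname{dist}_Q^2/\alpha.$$
For a visited position $\tau$, the binary expansion of $\tau+\tau_0<2K$ partitions $[-\tau_0,\tau]$ into at most $J+J'+1$ intervals of $\mathcal Q$, in order of decreasing length. Let $\tilde Z(\tau)$ be $Z(\zeta^0)$ plus the sum of $Z'_Q$ over this partition, and let $\tilde M(\tau)=I+\tilde Z(\tau)^\top\tilde Z(\tau)$.

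In operator norm, $\tilde Z(\tau)$ is within $r$ of $Z(\zeta(\tau))$, and so within $5r$ of $Z$ at the current pair. By (11) and Lemma 1(c), $\tilde M(\tau)$ satisfies the hypotheses of Lemma 4(a). Thus every update lowers $\Phi(\Omega,\tilde M(\tau))$ by at least $10^{-4}$.

This potential is nonnegative and starts at no more than $8\Gamma$. As $\tau$ increases, each $Q$ enters the partition at most once and leaves it at most once. By Lemma 4(b), the total increase is at most $32V/\alpha$. The number of updates is therefore at most $10^4(8\Gamma+32V/\alpha)=\tilde O(K)$.

Each trial and each update accounts for one pass of $O(L)$ calls, and there are $O(\log G)$ epochs. The total is $\tilde O(K)=\tilde O((RH/\epsilon)^{2/3})$.

**The certificate** Since $g^t=-\frac R\rho\mathbb E_{p^t}a$, Lemma 2 with $\Delta\le2$ gives
$$R\,\|\mathbb E_{\bar p}a\|_*\le\rho+\frac1K\sum_t\langle\mathbb E_{p^t}a,R\lambda^t\rangle.$$
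The entropy of $p^t$ is at most $H$, so
$$\mathbb E_{p^t}[\theta+\langle a,R\lambda^t\rangle]\le\hat U_\rho(R\lambda^t)+\rho H\le U(R\lambda^t)+\rho H.$$
Average over $t$, and use the concavity of $U$ and $\rho(H+1)\le\epsilon$. This gives (6). The left side of (6) is at least $U(u)$ for every $\|u\|\le R$, which gives (3). ∎

### 6.7. Proof of Theorem 3

Let $\bar a=\mathbb E_{\bar p}a=\mu^1-\mu^2$. The number $\mathbb E_{\bar p}\theta$ is the unary cost of $(\mu_v)_v$ plus the cost of the averaged edge marginals, each taken from its own forest.

The total variation distance between $\mu_v^i$ and $\mu_v$ is $\|\bar a_v\|_1/4\le\sqrt k\,\|\bar a\|_*/4$. Applying maximal couplings at both endpoints turns each averaged edge marginal into a coupling of $\mu_u$ and $\mu_v$, and moves mass at most $\sqrt k\,\|\bar a\|_*/2$. A cheapest coupling costs no more than this one. Hence $\langle\theta,\mu\rangle\le\mathbb E_{\bar p}\theta+R\|\bar a\|_*$, and (6) completes the proof. ∎

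### 6.8. Proof of Theorem 4

Let $\alpha=\min\{1,H/(2N)\}$ and $\varrho=R/\sqrt{2N}$. Define $m_{N+1}=0$, $m_N=1$ and $m_i=\lceil(1+\alpha)m_{i+1}\rceil$ for $i<N$. Then $m_i\le Ne^{H/2}$ and $m_{i+1}/m_i\le1-\alpha/2$.

For vectors $u_1,\dots,u_N$ chosen below, and $u_{N+1}=0$, the instance has $m_i$ configurations with energy $0$ and feature
$$a_i=u_i-\frac{m_{i+1}}{m_i}u_{i+1}.$$
One further configuration has feature $0$ and energy $\alpha\varrho/2$. The number of configurations is at most $N^2e^{H/2}+1\le e^H$.

Let $\lambda^1,\dots,\lambda^T$ be the queries and $\lambda^N$ the output. After seeing $\lambda^t$, choose $u_t$ as a vertex of the polytope
$$[-k^{-1/2},k^{-1/2}]^d\cap\{\lambda^1,\dots,\lambda^t,u_1,\dots,u_{t-1}\}^\perp.$$
There are at most $d/2$ equations, so at least $d/2$ coordinates of $u_t$ are at a bound. Thus $|u_t|^2\ge n/2$ and $\|u_t\|_*\le1$. In particular $\|a_i\|_*\le2$.

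For $i\ge t$ we have $\langle a_i,\lambda^t\rangle=0$. All these configurations have weight $1$ at every $\rho$, and their features sum to $\sum_{i\ge t}m_ia_i=m_tu_t$. So the exact answer to call $t$ depends only on $u_1,\dots,u_t$, and the construction is consistent.

Let $\lambda^*=\varrho\sum_iu_i/|u_i|^2$. By orthogonality,
$$\|\lambda^*\|\le\sqrt n\,|\lambda^*|\le\varrho\sqrt{2N}=R,\qquad\langle a_i,\lambda^*\rangle\ge\alpha\varrho/2.$$
Hence $U(\lambda^*)=\alpha\varrho/2$, which is the global maximum because of the extra configuration. On the other hand, $U(\lambda^N)\le\langle u_N,\lambda^N\rangle=0$. ∎

### 6.9. Proof of Theorem 1

If $\mathcal T+1\le T^*/9$, Theorem 4 gives an error larger than $\epsilon$. This proves the lower bound.

For the upper bound, take $\rho=\epsilon/(2H)$. Then $\hat U_\rho\le U\le\hat U_\rho+\epsilon/2$, and $\hat U_\rho$ is concave and $2$-Lipschitz in $\|\cdot\|$. Two classical methods [12] maximize such a function over the ball to precision $\epsilon/2$:

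- The center-of-gravity method needs $O(d\log(2R/\epsilon))$ calls.
- Mirror descent needs $O(\ell R^2/\epsilon^2)$ calls, given a $1$-strongly convex prox-function of range at most $\ell$ on the unit ball. By Lemma 1(a), $h^*$ is such a function.

Theorem 2 supplies the third bound. ∎

### 6.10. Proof of Theorem 5

Let $m=n/2$ and write labelings as $x=(x',x'')\in\{\pm1\}^m\times\{\pm1\}^m$. Up to a known constant that cancels in (1), $\langle\lambda,\phi(x)\rangle=\langle\omega,x\rangle$ for some $\omega=(\omega',\omega'')$. Every $\omega$ arises from a $\lambda$ with $\|\lambda\|=\sqrt2\|\omega\|_1$. Put
$$N=\lceil800T\log n\rceil,\qquad\alpha=m/\sqrt N,\qquad b'=b+\log N.$$
If $c_0$ is small, then $n$ is large, $N\le m/(2000\log n)$, and $8Tb'/m\le1/200$.

**The instance** Halfspaces cut at most $2^{m^2+1}$ different subsets from $\{\pm1\}^m$. Random sampling therefore yields a fixed set $\mathcal N$ of at most $m^4$ points that meets every such subset of density at least $1/m$.

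Draw $N$ independent *marks* $(x_i,\vartheta_i)$ from the uniform distribution $\nu$ on $\{\pm1\}^n\times[0,\alpha/2]$. Let $E^1(x)$ be the least applicable value in this list:

- $n$, for every $x$;
- $\alpha$, if $x'\in\mathcal N$;
- $0.8\alpha$, if $x=\mathbf 1$;
- $\vartheta_i$, if $x=x_i$.

Let $E^2(\pm\mathbf 1)=0$, and $E^2=n$ elsewhere. Taking $x=\mathbf 1$ in both minima shows $U\le0.8\alpha$.

**The maximizer** Let $\omega'=N^{-1/2}\sum_ix_i'$. Each of the quantities
$$\langle\omega',x_i'\rangle-\alpha\quad(1\le i\le N),\qquad\langle\omega',x'\rangle\quad(x'\in\mathcal N\cup\{\mathbf 1\})$$
exceeds $\alpha/10$ in absolute value with probability at most $2e^{-m/(200N)}\le2n^{-10}$, by Hoeffding's inequality. So with probability at least $0.99$ none does.

On this event $|\omega'|^2\le1.1m$. Let $\omega''$ have the entry $-\langle\omega',\mathbf 1\rangle$ in one position and zeros elsewhere. Then $\langle\omega,\mathbf 1\rangle=0$ and $\|\omega\|_1\le1.2m$. Each of the four cases gives $E^1(x)+\langle\omega,x\rangle\ge0.8\alpha$, and the second minimum in (1) is $0$. Thus $\omega$ yields a maximizer with $\|\lambda^*\|\le n$ and value $0.8\alpha$.

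**The oracle** Fix the algorithm's random bits. The oracle maintains an explored subset $\mathcal S$ of the mark space, initially empty, and reveals all marks in it. On a query $(\omega,\rho)$ it first enlarges $\mathcal S$, using only the query and the history. It then answers as if the unrevealed marks were absent. Conditioned on the history, the unrevealed marks are independent with law $\nu(\,\cdot\mid\mathcal S^c)$.

Let $W$ be the partition function of the first subproblem in this answer. The answer is $b$-accurate if every unrevealed mark has weight $e^{-(\vartheta+\langle\omega,x\rangle)/\rho}\le e^{-b'}W$. There are two cases.

*Case $\rho\ge4\alpha/m$.* Add to $\mathcal S$ all marks satisfying
$$\langle\omega',x'\rangle<\min_{u\in\mathcal N}\langle\omega',u\rangle\qquad\text{or}\qquad e^{-\langle\omega'',x''\rangle/\rho}\ge e^{-b'-m/4}\sum_{u\in\{\pm1\}^m}e^{-\langle\omega'',u\rangle/\rho}.$$
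The first set has measure at most $1/m$ by the choice of $\mathcal N$. The second has measure at most $e^{b'+m/4}2^{-m}\le1/m$ by Markov's inequality. Since $\alpha/\rho\le m/4$, the labelings with $x'\in\mathcal N$ together outweigh each remaining mark by a factor of at least $e^{b'}$. The answer is accurate.

*Case $\rho<4\alpha/m$.* Under $\nu$, the value $\vartheta+\langle\omega,x\rangle$ has a density bounded by $2/\alpha$. Choose a level $e_0$ such that the unexplored marks of value at most $e_0$ have measure exactly $4(\log n)/N$. Add all marks of value at most $e_0+b'\rho$. The answer is accurate if some drawn mark has value at most $e_0$. If at least $N/2$ marks were still unrevealed, this fails with probability at most $n^{-2}$.

In both cases $\nu(\mathcal S)$ grows by at most $4(\log n)/N+8b'/m\le1/(100T)$. In particular, the level $e_0$ always exists. The expected number of revealed marks is at most $N/99$. So with probability at least $0.95$, at least $N/2$ marks remain unrevealed and all answers are accurate. To make the oracle valid in all cases, let it answer exactly from the first moment at which its answer would be inaccurate.

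**The output** For the output $\omega$, the set $\{\langle\omega,x\rangle\le0\}$ has measure at least $1/2$, while $\nu(\mathcal S)\le1/100$. If $N/2$ marks are unrevealed, one of them lies in this set with probability at least $0.99$. The first minimum in (1) is then at most $\alpha/2$, and the second is always at most $0$.

Altogether, with probability at least $0.9$, the maximizer above exists and the error is at least $0.3\alpha\ge c_0n/\sqrt{T\log n}$. Averaging over the marks gives a fixed instance with the claimed properties. ∎
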